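# Necessary Conditions and Tight Bounds for Bending the Central Path of Klee–Minty Cubes with Facet-Parallel Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** Deza, Terlaky, and Zinchenko bent the central path of the $n$-dimensional Klee–Minty cube along the simplex path using redundant constraints parallel to the facets. They needed $O(n8^n)$ constraints at equal distances, or $O(n^34^n)$ at decaying distances. We prove that both orders are optimal, the second among all facet-parallel constructions. We use their vertex neighborhoods, with size $\delta\le1/4$, and the lower bounds hold even if only the $n$ neighbors of the optimal vertex are visited. In the same range we prove their conjecture that the distances are bounded away from zero. For small $\delta$ and a near-minimal number of constraints, we prove their conjecture that their sufficient conditions are necessary up to a constant factor. We also show that the total curvature of their examples is $2^n$ up to a polynomial factor.

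**Key words:** Linear programming, central path, Klee–Minty cube, redundant constraints, total curvature

## 1 Introduction

Consider the problem of minimizing $x_n$ over a full-dimensional polytope given by affine inequalities $\lambda_i(x)\ge0$, $i=1,\dots,m$. Its central path $\mathcal P$ consists of the minimizers $x(t)$ of $tx_n-\sum_i\ln\lambda_i(x)$ for $t\ge0$. The total curvature $K$ of $\mathcal P$ is the length of the curve traced by its unit tangent.

Redundant inequalities change $\mathcal P$. Deza, Nematollahi, Peyghami, and Terlaky [5] used them to lead the path past all vertices of a Klee–Minty cube. Their construction was refined in [6] and [7], where the counts $O(n8^n)$ and $O(n^34^n)$ were reached. All three papers use hyperplanes parallel to facets. Nematollahi and Terlaky [9] lowered the count to $O(n4^n)$ with hyperplanes parallel to the coordinate planes. In [10] they gave a construction in which every redundant hyperplane touches the cube.

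These works establish sufficient conditions. Remark 7.4 of [7] discusses necessity for $n=2$ and makes two conjectures for general $n$: the distances must be bounded away from zero, and the sufficient conditions are asymptotically necessary. The same paper proves $K\ge\frac1{2n}(8/5)^{n-2}$ for its example and predicts the order $2^n$, up to a factor rational in $n$. Later, tropical methods gave exponential curvature and iteration bounds on other polytopes with only $O(n)$ inequalities [1, 2]. They do not address these questions, and the general upper bounds on $K$ in [3, 4] are far larger than $2^n$ here.

We show how much room the construction leaves. Let $\varepsilon$ be the parameter of the cube and $\delta$ the size of the neighborhoods, with $\varepsilon+\delta<1/2$ as in [7], and with $\delta\le1/4$.

- The least number of facet-parallel redundant constraints that makes $\mathcal P$ visit all neighborhoods is, up to absolute constants,
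$$\frac{4^n}{\delta}\Big(\sum_{j=0}^{n-1}(2\varepsilon)^{-j/2}\Big)^2 .$$
In the equal-distance model of [7] it is of order $4^n\varepsilon^{1-n}/\delta$. The best choices of $\varepsilon,\delta$ give $\Theta(n^34^n)$ and $\Theta(n8^n)$.
- Some hyperplane parallel to the $k$th lower facet must be at distance $\Omega(2^{n-k})$. For small $\delta$ and $O(\delta^{-2})$ constraints of the type used in [7], with a small implied constant, visiting $n$ particular vertices within $\delta$ forces a visit to all $2^n$ vertices within $4\delta$.
- Facet-parallel constraints at distances at least $1/4$ always give $K=O(n2^n\ln(m\varepsilon^{1-n}))$. For the examples of [7], $K$ lies between $\Omega(2^n)$ and $O(n^22^n)$.

As a complement, we show that constraints of arbitrary directions must number $\Omega(n4^n)$ if the neighborhoods are visited in simplex order. This is the order reached in [9].

Our necessary conditions use the combinations of optimality conditions introduced in [5–7]. The new step is to evaluate them at $n$ different points of the path and to combine the results into one inequality that controls both distances and multiplicities.

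Section 2 derives that inequality. Section 3 treats the total curvature and Section 4 the distances. Sections 5 and 6 count the constraints, and Section 7 concludes.

## 2 Necessary Conditions for Bending the Central Path

### 2.1 The Instances

Let $n\ge2$, $0<\varepsilon<1/2$, and $x_0=0$. The cube $\mathcal C$ is given by
$$s_k:=x_k-\varepsilon x_{k-1}\ge0,\qquad \bar s_k:=1-x_k-\varepsilon x_{k-1}\ge0,\qquad k=1,\dots,n .$$
At the vertex $v^S$ we have $\bar s_k=0$ for $k\in S$ and $s_k=0$ otherwise. **Throughout, $0<\delta\le1/4$ and $\varepsilon+\delta<1/2$.** Put $\sigma_k=\varepsilon^{k-1}\delta$. The neighborhoods of [7] are
$$\mathcal N_\delta(v^S)=\{x\in\mathcal C:\ \bar s_k\le\sigma_k\ (k\in S),\ \ s_k\le\sigma_k\ (k\notin S)\}.$$

The simplex path runs through all vertices from $v^{\{n\}}$ to $v^\emptyset=0$. Its first $2^{n-1}$ vertices have $n\in S$. Its odd-numbered edges alternately add the index $1$ to $S$ and remove it.

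We say that $\mathcal P$ *follows the simplex path within $\delta$* if it meets all the neighborhoods at increasing times in this order. We call $\mathcal P$ *$\delta$-bent* under the much weaker condition that it meets $\mathcal N_\delta(v^{\{k\}})$ for $k=1,\dots,n$.

A *facet-parallel instance* is specified by finite multisets $\mathcal D_k,\bar{\mathcal D}_k\subset[0,\infty)$ of distances. Its redundant constraints are
$$s_k+d\ge0\quad(d\in\mathcal D_k),\qquad \bar s_k+d\ge0\quad(d\in\bar{\mathcal D}_k).$$
Write $H$ for their number, so that $m=2n+H$. Write $h_k=|\mathcal D_k|$, and let $d_k$ be the largest element of $\mathcal D_k$. In a *$(d,h)$-instance*, the model of [7], each $\mathcal D_k$ consists of $h_k$ copies of $d_k$, and each $\bar{\mathcal D}_k$ is empty.

For a $(d,h)$-instance with $d>0$, put
$$\hat U_k=\frac{\varepsilon^{k-1}h_k}{d_k},\qquad \hat V_k=\frac{\varepsilon^{k-1}h_k}{d_k+1},\qquad \hat U_{n+1}=0 .$$
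The matrix $A$ of [7] is defined by
$$(Ah)_1=\hat V_1-\hat U_2,\qquad (Ah)_k=2\hat V_k-\hat U_1-\hat U_{k+1}\quad(2\le k\le n).$$
We use the following result [7, Corollary 7.1 and Remark 7.2]: $\mathcal P$ follows the simplex path within $\delta$ if
$$Ah\ge\frac3\delta\mathbf 1. \tag{1}$$
The statement in [7] also assumes $\hat V_k-\hat U_{k+1}\ge3/\delta$ for $k<n$. This follows from (1) by induction. The earlier inequalities give $\hat V_k\le\hat U_1$, and hence $\hat V_k-\hat U_{k+1}\ge(Ah)_k$.

### 2.2 Optimality Conditions

For any description of $\mathcal C$, the point $x=x(t)$ satisfies $\sum_i\nabla\lambda_i/\lambda_i(x)=te_n$. This gives the standard identity
$$\sum_{i=1}^m\frac{\lambda_i(z)}{\lambda_i(x)}=m+t(z_n-x_n)\qquad(z\in\mathcal C). \tag{2}$$

For a facet-parallel instance define the nonincreasing functions
$$u_k(s)=\sum_{d\in\mathcal D_k}\frac{\varepsilon^{k-1}}{d+s},\qquad w_k(s)=\sum_{d\in\bar{\mathcal D}_k}\frac{\varepsilon^{k-1}}{d+s},$$
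and put
$$a_k=\frac{\varepsilon^{k-1}}{s_k}+u_k(s_k),\qquad b_k=\frac{\varepsilon^{k-1}}{\bar s_k}+w_k(\bar s_k),\qquad p_{k+1}=a_k-b_k .$$
The optimality conditions become
$$p_k=a_k+b_k\quad(2\le k\le n),\qquad p_{n+1}=\varepsilon^{n-1}t. \tag{3}$$
Thus $p_k=p_{k+1}+2b_k=2a_k-p_{k+1}$, and
$$2a_k=a_1-b_1-2\sum_{j=2}^{k-1}b_j+p_{k+1}\qquad(2\le k\le n). \tag{4}$$

Let $\eta_k=(2k-1)\sigma_k$. Since $\varepsilon\delta<1/16$, we have $\eta_k+\sigma_k\le1/4$ for $k\ge2$. Also $\eta_1=\sigma_1=\delta\le1/4$. Define
$$U_k=u_k(\sigma_k),\qquad V_k=u_k(1-\eta_k),\qquad W_k=w_k(1-\eta_k),$$
with $U_{n+1}=W_{n+1}=0$. Finally, put
$$G_k=U_1-W_1-2\sum_{j=2}^{k-1}W_j\qquad(2\le k\le n+1).$$

**Proposition 2.1.** *Let $\Delta_k=2/\delta-4$ for $k<n$ and $\Delta_n=1/\delta-4$. If the path of a facet-parallel instance is $\delta$-bent, then*
$$V_1\ge W_1+U_2+W_2+\Delta_1, \tag{5}$$
$$2V_k\ge G_k+U_{k+1}+W_{k+1}+\Delta_k\qquad(2\le k\le n). \tag{6}$$

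*Proof.* Fix $k$ and a point $x\in\mathcal P\cap\mathcal N_\delta(v^{\{k\}})$. Induction gives $x_j\le j\sigma_j$ for $j<k$. Since $s_j+\bar s_j=1-2\varepsilon x_{j-1}$, it follows that $\bar s_j\ge1-\eta_j$ for $j<k$, and that $s_k\ge1-\eta_k$. Hence
$$a_k\le V_k+\tfrac43\varepsilon^{k-1},\qquad b_j\le W_j+\tfrac43\varepsilon^{j-1}\quad(j<k).$$

If $k<n$, then $x_k\ge3/4$ gives $\bar s_{k+1}\le1-3\varepsilon/2\le1-\eta_{k+1}$. Together with $s_{k+1}\le\sigma_{k+1}$, this yields
$$p_{k+1}=a_{k+1}+b_{k+1}\ge1/\delta+U_{k+1}+W_{k+1}.$$
For $k=n$ we use $p_{n+1}\ge0$ instead.

If $k=1$, then $\bar s_1\le\delta$, so $b_1\ge1/\delta+W_1$. Now (5) follows from $a_1=b_1+p_2$.

If $k\ge2$, then $s_1\le\delta$, so $a_1\ge1/\delta+U_1$. Substitute all these bounds into (4). The error terms total at most $\frac43(1+2\sum_{j\ge2}\varepsilon^{j-1})\le4$, which proves (6). □

Put $\ell_k=U_k-V_k$. This is the amount by which the push of the $k$th group of constraints weakens across the cube. Explicitly,
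$$\ell_k=(1-\eta_k-\sigma_k)\sum_{d\in\mathcal D_k}\frac{\varepsilon^{k-1}}{(d+\sigma_k)(d+1-\eta_k)}\ \ge0. \tag{7}$$
Each further dimension doubles the cost of this loss.

**Corollary 2.2.** *If the path of a facet-parallel instance is $\delta$-bent, there is a number $E$ such that $U_1\ge E$, $V_k\ge E/2$ for all $k$, and*
$$E\ge\frac{2^{n-1}}{\delta}+2^{n-1}\ell_1+\sum_{k=2}^n2^{n-k+1}\ell_k. \tag{8}$$

*Proof.* Put $E_k=G_k-U_k-W_k$ and $E=E_{n+1}=G_{n+1}$. Inequalities (5) and (6) say that
$$E_2\ge\ell_1+\Delta_1,\qquad E_{k+1}\ge2E_k+2\ell_k+\Delta_k .$$
Since $\Delta_1\ge1/\delta$ and all $\Delta_k\ge0$, iteration gives (8).

We have $U_1\ge G_k\ge E$, so (6) gives $V_k\ge E/2$ for $k\ge2$. Finally, (8) gives $\ell_1\le E/2$, so $V_1=U_1-\ell_1\ge E/2$. □

## 3 The Order of the Total Curvature

For a facet-parallel instance put
$$F_k=s_k^{-2}+\sum_{d\in\mathcal D_k}(d+s_k)^{-2},\qquad \bar F_k=\bar s_k^{-2}+\sum_{d\in\bar{\mathcal D}_k}(d+\bar s_k)^{-2}.$$
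With $\xi_0=0$, let
$$q_k(\xi)=\sum_{j=1}^k\big[F_j(\xi_j-\varepsilon\xi_{j-1})^2+\bar F_j(\xi_j+\varepsilon\xi_{j-1})^2\big],\qquad R_k=\min_{\xi_k=1}q_k(\xi)>0 .$$
The form $q_n$ is the Hessian of the barrier. Dots denote derivatives in $t$.

**Lemma 3.1.** *In a facet-parallel instance, $\dot x_n<0$ and $\dot x_{k-1}=y_k\dot x_k$ for $k\ge2$, where*
$$y_k=\frac{\varepsilon(F_k-\bar F_k)}{R_{k-1}+\varepsilon^2(F_k+\bar F_k)} .$$
*Both $\dot s_k$ and $-\dot{\bar s}_k$ have the sign of $\dot x_k$, which has fewer than $2^{n-k}$ zeros in $(0,\infty)$. Moreover, $|\dot p_2|\le\dot p_{n+1}$.*

*Proof.* The Hessian maps $\dot x$ to $-e_n$. So $\dot x_n<0$, and $\dot x$ minimizes $q_n$ among vectors with the same last coordinate. Consequently $\dot x_{k-1}$ minimizes
$$R_{k-1}\zeta^2+F_k(\dot x_k-\varepsilon\zeta)^2+\bar F_k(\dot x_k+\varepsilon\zeta)^2$$
over $\zeta$, which gives the formula. The assertion about signs follows from $|\varepsilon y_k|<1$.

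On an interval where $\dot x_k\ne0$, the ratio $F_k/\bar F_k$ is therefore strictly monotone, and $y_k$ vanishes at most once. Downward induction on $k$ bounds the number of zeros.

Finally, $\dot a_k\dot b_k\le0$, so $|\dot p_k|=|\dot a_k+\dot b_k|\le|\dot a_k-\dot b_k|=|\dot p_{k+1}|$. □

**Proposition 3.2.** *If all distances of a facet-parallel instance are at least $1/4$, then*
$$K\le4n2^n\ln(201\,m\,\varepsilon^{1-n}).$$

*Proof.* Put $T=200m\varepsilon^{1-n}$ and $\Lambda=\ln(m+T)$. We treat $t\le T$ and $t\ge T$ separately.

*The part $t\le T$.* Taking $z=v^{\{k\}}$ and $z=0$ in (2) shows that $s_k,\bar s_k\in[e^{-\Lambda},1]$. Let
$$\omega(t)=\max_k\max\{|\dot F_k|/F_k,\ |\dot{\bar F}_k|/\bar F_k\}.$$
We have $|\dot F_k|/F_k\le2|\dot s_k|/s_k$, and likewise for $\bar F_k$. By Lemma 3.1, each of $s_k,\bar s_k$ has at most $2^{n-k}$ monotone pieces. Hence
$$\int_0^T\omega\,dt\le\sum_{k=1}^n2^{n-k}\cdot4\Lambda\le4\cdot2^n\Lambda .$$

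Write $y_k=g_kr_k$, where
$$r_k=\frac{F_k-\bar F_k}{F_k+\bar F_k},\qquad g_k=\frac{\varepsilon(F_k+\bar F_k)}{R_{k-1}+\varepsilon^2(F_k+\bar F_k)}\le\frac1\varepsilon .$$
The definition of $R_k$ as a minimum gives $|\dot R_k|\le\omega R_k$. Thus $|\dot g_k|\le2\omega g_k$.

The tangent is parallel to the vector $v$ with $v_n=1$ and $v_{k-1}=y_kv_k$. Regard $v$ as a function of $y_2,\dots,y_n$. Its first $k-1$ entries form a vector $y_kv_k\theta$, where $\theta$ depends only on $y_2,\dots,y_{k-1}$ and $\|\theta\|\le2\varepsilon^{2-k}$.

If only $y_k$ varies, then $v/\|v\|$ moves on a great circle with angle $\arctan(My_k)$, where
$$M=\frac{|v_k|\,\|\theta\|}{\|(v_k,\dots,v_n)\|}\le2\varepsilon^{2-k}.$$
The derivative of this angle is at most $\min\{M,1/(2|y_k|)\}$. The speed of the unit tangent is therefore at most
$$\sum_{k=2}^n\Big(\omega+\min\Big\{2\varepsilon^{1-k},\frac1{2|r_k|}\Big\}|\dot r_k|\Big).$$
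The function $r_k$ takes values in $(-1,1)$ and has at most $2^{n-k}$ monotone pieces. On each piece, the last term integrates to at most $1+\ln(4\varepsilon^{1-k})\le\Lambda$. So this part of the path has total curvature at most $(4n-3)2^n\Lambda$.

*The part $t\ge T$.* Use $s=(s_1,\dots,s_n)$ as coordinates, so that $x_n=\sum_kc_ks_k$ with $c_k=\varepsilon^{n-k}$. Write the barrier as $-\sum_k\ln s_k+\Psi(s)$.

Each slack occurring in $\Psi$ is at least $1/4$ at $s=0$. Its coefficients have absolute values at most $1$, and these sum to at most $3$. On the complex polydisc $\|s\|_\infty\le1/24$ we therefore have
$$|\partial_k\Psi|\le8m,\qquad\sum_j|\partial_j\partial_k\Psi|\le192m .$$
With $\mu=1/t$, the optimality conditions are
$$s_k=\frac{\mu}{c_k+\mu\,\partial_k\Psi(s)}.$$

Let $\mu$ be complex with $|\mu|\le\mu_0:=2/T$. Then $|\mu\,\partial_k\Psi|\le0.08c_k$, so the right side has modulus at most $1/(92m)$. Its Lipschitz constant in $s$ is at most $192m/(92m)^2<1$. It thus has a fixed point $s(\mu)$, holomorphic in $\mu$, and
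$$|s_k(\mu)-\mu/c_k|\le\mu_0/(10c_k).$$
For real $\mu>0$ this point is real and strictly feasible, so it lies on $\mathcal P$.

On $[0,\mu_0/2]$, Cauchy's estimates give $|s_k'|\ge4/(5c_k)$ and $|s_k''|\le4/(5c_k\mu_0)$. The map $x\mapsto s$ has condition number at most $3$, so $\|x''\|/\|x'\|\le3/\mu_0$. This part has total curvature at most $3/2$. Adding the two parts proves the claim. □

For the lower bound we use an inscribed polygon, as was done for other polytopes in [1]. Let $x,x'$ lie in the neighborhoods of two vertices whose index sets differ only in the index $1$. Then $|x_k-x_k'|\le\varepsilon|x_{k-1}-x_{k-1}'|+\sigma_k$ for $k\ge2$, so
$$|x_k-x_k'|\le\varepsilon^{k-1}\big(|x_1-x_1'|+(k-1)\delta\big). \tag{9}$$

**Corollary 3.3.** *If $\mathcal P$ follows the simplex path within $\delta$, then $K\ge\frac\pi2(2^{n-1}-1)$. In particular, the example of [7, Corollary 7.2] and the optimized examples of [7, Sections 7.4 and 7.5] have $K=\Omega(2^n)$ and $K=O(n^22^n)$.*

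*Proof.* The total curvature is at least the sum of the exterior angles of any inscribed polygon [8]. Take the polygon through the $2^n$ visits.

On an odd-numbered side, $|x_1-x_1'|\ge1/2\ge2\delta$. By (9),
$$\|x-x'\|^2\le|x_1-x_1'|^2\sum_{k\ge1}(k+1)^24^{-k}=\tfrac{53}{27}|x_1-x_1'|^2 .$$
These $2^{n-1}$ sides thus lie alternately within an angle $\pi/4$ of $e_1$ and of $-e_1$. Between consecutive ones the polygon turns by at least $\pi/2$.

The cited examples have distances at least $1/4$ and $\ln(m\varepsilon^{1-n})=O(n)$, so Proposition 3.2 gives the upper bound. □

## 4 Feasible Distances and Multiplicities

### 4.1 Bounding the Distances

**Proposition 4.1.** *If the path of a facet-parallel instance is $\delta$-bent, then every $\mathcal D_k$ is nonempty, and*
$$d_1>2^{n-2}-\tfrac34,\qquad d_k>\tfrac34\,2^{n-k}-\tfrac1{16}\quad(k\ge2).$$
*In particular, $d_k>1/4$ for all $k$.*

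*Proof.* By Corollary 2.2, $V_k>0$, so $\mathcal D_k$ is nonempty. For $k\ge2$, (7) gives
$$\ell_k\ge\frac{3V_k}{4(d_k+\sigma_k)}\ge\frac{3E}{8(d_k+1/16)} .$$
For $k=1$ it gives
$$\ell_1\ge\frac{(1-2\delta)U_1}{d_1+1-\delta}\ge\frac{E}{2(d_1+3/4)} .$$
Now use $E>2^{n-k+1}\ell_k$ and $E>2^{n-1}\ell_1$, both of which follow from (8). □

This proves the first conjecture of [7, Remark 7.4] for $\delta\le1/4$, with $\hat d=1/4$. It also shows that a construction with touching hyperplanes, such as that of [10], cannot be facet-parallel.

As $\delta\downarrow0$, the boundary of the set of usable distances can be located exactly. For $d>0$ put
$$\rho_j=\frac{d_j+1}{2d_j},\qquad\beta(d)=2\sum_{k=2}^n\rho_1\rho_2\cdots\rho_k .$$
In the notation of [7], $\beta(d)=\beta_1/d_1$.

**Proposition 4.2.** *Fix $n$, $\varepsilon$, and $d>0$. If $\beta(d)<1$, then for every $\delta$ some $h$ satisfies (1). If $\beta(d)>1$, then for all sufficiently small $\delta$ no $(d,h)$-instance has a $\delta$-bent path.*

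*Proof.* The first assertion is essentially in [7, Section 7.3]. Define $\hat U_k=\rho_k(\hat U_1+\hat U_{k+1}+1)$ for $k=n,\dots,2$. The corresponding real vector $h$ has $(Ah)_k=1$ for $k\ge2$, and
$$2\rho_1(Ah)_1=\hat U_1-\beta(d)(\hat U_1+1).$$
This is positive for large $\hat U_1$. Scale $h$ up and round it.

For the second assertion, suppose that the path is $\delta$-bent, and put
$$\rho_j'=\frac{U_j}{2V_j}=\frac{d_j+1-\eta_j}{2(d_j+\sigma_j)} .$$
Proposition 2.1 gives $U_1>2\rho_1'U_2$ and $U_k\ge\rho_k'(U_1+U_{k+1})$ for $k\ge2$. Hence $2\sum_{k\ge2}\rho_1'\cdots\rho_k'<1$. The left side does not depend on $h$ and tends to $\beta(d)$ as $\delta\downarrow0$. □

### 4.2 Necessity of the Sufficient Conditions

**Proposition 4.3.** *If the path of a $(d,h)$-instance is $\delta$-bent, then*
$$Ah\ge(1/\delta-4-16\delta H)\,\mathbf 1 .$$
*If also $\delta\le1/32$, $\varepsilon+4\delta<1/2$, and $H\le1/(128\delta^2)$, then (1) holds with $4\delta$ in place of $\delta$. In that case $\mathcal P$ follows the whole simplex path within $4\delta$.*

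*Proof.* We have $d_k>1/4$ and $\eta_k\le\min\{1/4,\,3\delta/2\}$. Therefore
$$0\le\hat U_k-U_k\le16\delta h_k,\qquad0\le V_k-\hat V_k\le\tfrac32\delta h_k .$$
Substitution in (5) and (6), where now $W_k=0$, proves the first claim. Under the additional hypotheses, both $4$ and $16\delta H$ are at most $1/(8\delta)$, so $Ah\ge\frac3{4\delta}\mathbf 1$. □

*Remark 4.4.* The second conjecture of [7, Remark 7.4] concerns instances with at most twice the minimal number of constraints. For fixed $n$ and $\varepsilon$, that number is $O(1/\delta)$ by Lemma 4.5 below. So, for such instances and sufficiently small $\delta$, visiting all vertices within $\delta/4$ implies (1), and (1) implies visiting them within $\delta$. This is the conjectured two-sided inclusion, read with a common bound on $H$, with constants $1/4$ and $1$.

### 4.3 Finding $h$

The upper bounds in the next two sections come from running the recursion of Corollary 2.2 with equality.

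**Lemma 4.5.** *If $d>0$ and $\sum_k2^{n-k}/d_k\le1/4$, then (1) has a positive integer solution with $h_k\le2^{n+3}d_k\varepsilon^{1-k}/\delta$.*

*Proof.* Put $U=2^{n+3}/\delta$, $Z_1=0$, and $Z_{k+1}=2Z_k+2U/d_k+4/\delta$. Then
$$Z_{n+1}=\sum_k2^{n-k}(2U/d_k+4/\delta)\le U,$$
and so $Z_k\le U/2$ for $k\le n$.

Choose real $h$ with $\hat U_k=U-Z_k$ for $k\le n$. Since $\hat U_k-\hat V_k\le U/d_k$, every entry of $Ah$ is at least $4/\delta$. As $d_k\ge4$, rounding $h$ down lowers each entry by at most $1/2$. □

## 5 Equal Distances to the Redundant Hyperplanes

### 5.1 The Number of Constraints

**Proposition 5.1.** *Every $(d,h)$-instance with $d_1=\dots=d_n$ and a $\delta$-bent path has*
$$H\ge\frac{4^n\varepsilon^{1-n}}{64\,\delta}.$$
*There is such an instance with $H\le64\cdot4^n\varepsilon^{1-n}/\delta$ whose path follows the simplex path within $\delta$. The minimum of $H$ over $\varepsilon$ and $\delta$ is $\Theta(n8^n)$.*

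*Proof.* By Proposition 4.1, the common distance exceeds $2^{n-4}$. By Corollary 2.2, $V_n\ge2^{n-2}/\delta$. The lower bound follows from $h_n\ge d_n\varepsilon^{1-n}V_n$. For the upper bound apply Lemma 4.5 with $d_k=2^{n+2}$.

The condition $\varepsilon+\delta<1/2$ implies
$$1/(2\varepsilon)\ge e^{2\delta}. \tag{10}$$
Since $e^y\ge ey$, we get $\varepsilon^{1-n}/\delta\ge e(n-1)2^n$. The choice $\varepsilon=(n-1)/(2n)$, $\delta=1/(4n)$ attains this order. □

### 5.2 Partial Bending

One might hope to do better by taking a larger cube and visiting only some of its vertices. Let $N$ be the largest number of nonoverlapping time intervals in which $x_1$ passes from one of the values $1/4,3/4$ to the other. Following the simplex path gives $N\ge2^{n-1}$.

**Proposition 5.2.** *Every $(d,h)$-instance has $N\le2d_1+3/2$. If the distances are equal, then $N\le2+2H^{1/3}$. Both bounds hold for all $n$ and $\varepsilon$.*

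*Proof.* Let $\alpha(x_1)=1/x_1+u_1(x_1)$, so that $p_2=\alpha(x_1)-b_1$. Each crossing changes $p_2$ by at least
$$\alpha(1/4)-\alpha(3/4)\ge\frac{\alpha(1/4)}{2d_1+3/2}.$$
Suppose that the last crossing ends at time $t$. By Lemma 3.1 and (3), the total variation of $p_2$ on $[0,t]$ is at most
$$p_{n+1}(t)\le p_2(t)\le\alpha(1/4).$$
This proves the first bound.

Now let all distances equal $d$, which we may assume positive. Let $\mathcal P_k$ be the path of the $k$-dimensional instance with multiplicities $h_1,\dots,h_k$, parametrized by $\tau=p_{k+1}\ge0$. Let $L_k$ be the total variation of $x_1$ along it, so that $L_1\le1$.

By (3), $\mathcal P_k$ projects into $\mathcal P_{k-1}$. By Lemma 3.1, it consists of at most two pieces, according to the sign of $F_k-\bar F_k$. Each piece projects monotonically, so $L_k\le2L_{k-1}$.

On the piece where $\bar F_k>F_k$ we have $\bar s_k<s_k$, and hence
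$$\tau=a_k-b_k\le\varepsilon^{k-1}h_k/d .$$
Also $|dp_2/d\tau|\le1$ and $|dp_2/dx_1|\ge x_1^{-2}+(1-x_1)^{-2}\ge8$. Therefore
$$L_k\le L_{k-1}+\varepsilon^{k-1}h_k/(8d).$$

Use the first recursion up to an index $j\ge1$ and the second afterwards. This gives
$$L_n\le2^{j-1}+2^{-j}H/(8d).$$
Take the least $j\ge1$ with $2^j\ge\frac12\sqrt{H/d}$. Then $N\le2L_n\le2+\frac32\sqrt{H/d}$. If $N>2$, the first bound gives $d\ge(N-2)/2$, and so $(N-2)^3\le\frac92H$. □

With equal distances, counting crossings therefore cannot yield an exponent above $1/3$. This is the exponent that Todd and Ye [11] had obtained by other means.

## 6 Arbitrary Distances to the Redundant Hyperplanes

### 6.1 Facet-Parallel Constraints

We now allow hyperplanes parallel to all $2n$ facets, each at its own distance. Put
$$\Gamma=\sum_{j=0}^{n-1}(2\varepsilon)^{-j/2}.$$

**Proposition 6.1.** *Every facet-parallel instance with a $\delta$-bent path has*
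$$H\ge\frac{4^n\Gamma^2}{8\delta}.$$
*There is a $(d,h)$-instance with $H\le16\cdot4^n\Gamma^2/\delta$ whose path follows the simplex path within $\delta$. The minimum of $H$ over $\varepsilon$ and $\delta$ is $\Theta(n^34^n)$.*

*Proof.* By (7), the Cauchy–Schwarz inequality, and Corollary 2.2,
$$\ell_k\ge\frac12\sum_{d\in\mathcal D_k}\frac{\varepsilon^{k-1}}{(d+1-\eta_k)^2}\ge\frac{V_k^2}{2\varepsilon^{k-1}h_k}\ge\frac{E^2}{8\varepsilon^{k-1}h_k}.$$
Insert this into (8), and write $Q=2^{n-1}/\delta$. We obtain
$$\sum_{k=1}^n\frac{2^{n-k}\varepsilon^{1-k}}{h_k}\le\frac{8(E-Q)}{E^2}\le\frac2Q .$$
A second application of the Cauchy–Schwarz inequality gives
$$H\ge\sum_kh_k\ge\frac Q2\Big(\sum_k\sqrt{2^{n-k}\varepsilon^{1-k}}\Big)^2=\frac{4^n\Gamma^2}{8\delta}.$$

For the upper bound take
$$d_k=2^{n-k+2}\,\Gamma\,(2\varepsilon)^{(k-1)/2}.$$
Then $\sum_k2^{n-k}/d_k=1/4$ and $\sum_kd_k\varepsilon^{1-k}=2^{n+1}\Gamma^2$, so Lemma 4.5 applies.

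Finally, (10) and the inequality of arithmetic and geometric means give $\Gamma\ge ne^{(n-1)\delta/2}$. Hence $\Gamma^2/\delta\ge en^2(n-1)$. For $\varepsilon=(n-1)/(2n)$ and $\delta=1/(4n)$ we have $\Gamma^2/\delta\le4en^3$. □

*Remark 6.2.* The distances chosen here decay with ratio $\sqrt{\varepsilon/2}$. As $\varepsilon\to1/2$, this tends to the ratio $1/2$ used in [7]. For fixed $\varepsilon$ and $\delta$, the count is $\Theta((2/\varepsilon)^n)$, which improves the estimate (7.13) of [7] by a factor of order $n$.

### 6.2 Constraints of Any Direction

Giving up parallelism can save a factor of at most order $n^2$ in the optimized count.

**Proposition 6.3.** *Describe $\mathcal C$ by its $2n$ facet inequalities and any redundant inequalities, $m$ in all. If $\mathcal P$ follows the simplex path within $\delta$, then*
$$m\ge\frac{2^n\varepsilon^{1-n}}{12\,\delta\,(1+(n-1)\delta)}\ge\frac{(n-1)4^n}{9}.$$

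*Proof.* Let $x=x(t)$ and $x'=x(t')$ with $t<t'$. Applying (2) in both directions and adding gives
$$(t'-t)(x_n-x_n')=\sum_i\frac{(\lambda_i(x)-\lambda_i(x'))^2}{\lambda_i(x)\lambda_i(x')}.$$

Let $x,x'$ be the visits at the ends of an odd-numbered edge. The terms for $s_1$ and $\bar s_1$ are each at least $(1-2\delta)^2/(\delta(1-\delta))\ge1/(3\delta)$. By (9),
$$t'-t\ge\frac{2\varepsilon^{1-n}}{3\delta(1+(n-1)\delta)}.$$
The first $2^{n-1}$ visits include $2^{n-2}$ such pairs. At the last of these visits $x_n>1/2$, while (2) with $z=0$ gives $m\ge tx_n$. This proves the first inequality.

Put $y=(n-1)\delta$. By (10), the bound just obtained is at least
$$\frac{(n-1)4^n}{24}\cdot\frac{e^{2y}}{y(1+y)}\ge\frac e{24}(n-1)4^n\ge\frac{(n-1)4^n}{9}. \qquad\square$$

## 7 Conclusions

For the neighborhoods of [7] with $\delta\le1/4$, we have determined the cost of bending the central path with facet-parallel constraints up to absolute constants. The orders $n8^n$ and $n^34^n$ cannot be improved in their respective models. These costs are already incurred by visiting the $n$ neighbors of the optimal vertex, and some of the hyperplanes must be exponentially far away.

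Two questions remain. Proposition 4.2 does not decide the boundary case $\beta(d)=1$. Our bounds on the total curvature of the examples of [7] fix its exponential rate at $2$, but differ by a factor of order $n^2$.
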